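# A Phase Transition for Change-Point Localization in Low-Rank Trace Regression with Fixed Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Wang and Zou (2024) locate a change in an $m\times m$ trace regression coefficient of rank $r$ with error of order $rm/(N\phi)$, where $N$ is the sample size and $\phi$ measures the strength of the change. We determine when the factor $rm$ is necessary, for fixed designs, Gaussian noise and one change-point in the middle half of the sample. The answer depends on a ratio $\Lambda$ of the constants in their conditions, which they assume to be below $1/1728$. Under their assumptions, their bound cannot be improved in order for their estimator. A different estimator, given those constants, attains the dimension-free rate $1/(N\phi)$, up to the resolution of the design, whenever $\Lambda\le 1/32$. Once $\Lambda$ may be a large constant, no estimator improves on $rm/(N\phi)$. This lower bound holds under restricted strong convexity on the usual cone, for large $m$, $2\le r\le m^{1-\gamma}$, $\phi\le 1$ and $N\phi\gtrsim rm$. It is matched up to constants when $\log N\le rm$. Its proof hides the trace of a low-rank matrix behind a chain of correlations planted in the design.

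**Keywords:** Change-point localization, low-rank estimation, fixed design, minimax lower bounds, linear functionals

## 1. Introduction

Error bounds for a change-point in high-dimensional regression often contain the effective dimension of the coefficient, although the change-point is a single number. For identically distributed covariates, this factor can often be removed by a refinement step. Much less is known when the design is only required to satisfy deterministic conditions.

We study this question in the model

$$y_i=\begin{cases}\langle X_i,\Theta_0^\star\rangle+\epsilon_i,& i\le k^\star,\\ \langle X_i,\Theta_1^\star\rangle+\epsilon_i,& i>k^\star,\end{cases}\qquad i=1,\dots,N. \tag{1}$$

The matrices $X_i\in\mathbb R^{m\times m}$ are fixed and known, both coefficients have rank at most $r$, and the $\epsilon_i$ are i.i.d. $N(0,1)$. We take $N$ divisible by 4 and $k^\star\in\mathbb K=\{N/4,\dots,3N/4\}$. The target is $\tau^\star=k^\star/N$, and the jump is $\Delta^\star=\Theta_1^\star-\Theta_0^\star$.

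Shi, Wang and Zou (2024), hereafter SWZ, minimize a nuclear norm penalized least-squares criterion jointly over the matrices and the change-point. Their conditions involve a curvature $\kappa$, an identifiability constant $\phi$, a smoothness constant $L$ and a penalty level $\lambda$. Their Corollary 9 gives

$$|\widehat\tau-\tau^\star|\lesssim \frac{r\lambda^2}{\kappa\phi}, \tag{2}$$

which is $rm/(N\phi)$ at the usual scaling $\kappa\asymp1$, $\lambda\asymp\sqrt{m/N}$. One of the five inequalities in their technical Assumption 5 requires

$$\Lambda:=\frac{Lr\lambda}{\kappa\phi} \tag{3}$$

to be below $1/1728$. We show that this ratio decides whether (2) can be improved.

### 1.1 Our contributions

On the side of small $\Lambda$, we give an instance of the assumptions of SWZ on which their estimator has an error of the order (2). We then construct an estimator that removes the factor $rm$ on every design with $\Lambda\le1/32$.

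Our main result concerns the other side. Suppose $2\le r\le m^{1-\gamma}$ and restricted strong convexity is imposed on the usual cone. If $\Lambda$ may be a large constant, then no estimator improves on $rm/(N\phi)$, however far $N\phi$ exceeds $rm$. Rank-constrained least squares matches this bound when $\log N\le rm$. Relaxing one numerical constant therefore multiplies the minimax error by $rm$.

**Table 1:** Worst-case order of $|\widehat\tau-\tau^\star|$, under the hypotheses of the cited results

| Designs | Estimator | Error | Result |
|---|---|---|---|
| Assumptions of SWZ | Joint minimization | $rm/(N\phi)$ | SWZ and Theorem 2 |
| $\Lambda\le1/32$ | Best possible | $1/(N\phi)$ | Theorem 3, Corollary 6 |
| $\Lambda\le\bar\Lambda$, with $\bar\Lambda$ a large constant or $\infty$ | Best possible | $rm/(N\phi)$ | Theorems 4 and 5 |

### 1.2 Related literature

The identifiability and smoothness conditions of SWZ descend from Lee et al. (2016), who obtained the sparse analogue of (2). For sparse models with random covariates, Lee et al. (2018) and Xu et al. (2024) obtained dimension-free rates. Lower bounds for localization were given by Verzelen et al. (2023) for a univariate mean and by Rinaldo et al. (2021) for sparse regression. Enikeeva et al. (2023) studied testing for a change in a low-rank autoregression. Li (2026) showed that a scan statistic for multivariate regression need not localize correctly under a general design. We know of no earlier lower bound for (1) that contains the factor $rm$ when $N\phi\gg rm$.

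Our lower bound passes through the estimation of a linear functional. Perturbing the design covariance together with the coefficient is an idea used for sparse regression by Cai and Guo (2017). Second-moment control of posterior overlaps is familiar from spiked matrix models (Banks et al., 2018). Our addition is a chain of perturbations along which the overlap contracts.

The upper bounds use the matrix Dantzig selector (Candès and Plan, 2011) and affine tests between convex sets (Goldenshluger et al., 2015), which Cao et al. (2018) applied to change detection. Law et al. (2021) studied rank-constrained prediction without design conditions. Our entropy bound for that estimator follows the classical argument of Dudley (1978).

### 1.3 Structure of the paper

Section 2 treats small $\Lambda$, Section 3 treats large $\Lambda$, and Section 4 concludes. Appendix A proves the theorems, Appendix B analyzes the planted design, and Appendix C lists the known facts that we use.

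### 1.4 Notations

We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ for the Frobenius, nuclear and operator norms, and $(A;B)$ for $A$ stacked above $B$. For an index set $I$, let $\mathfrak X_IM=(\langle X_i,M\rangle)_{i\in I}$ and $\mathfrak X_I^\star v=\sum_{i\in I}v_iX_i$.

The *end segments* are $S_0=\{1,\dots,N/4\}$ and $S_1=\{3N/4+1,\dots,N\}$. The other indices are *central*. Put $I(k,l)=\{i:\min(k,l)<i\le\max(k,l)\}$. The mean vector of (1) is $\mu(\Theta_0,\Theta_1,k)$, and its true value is $\mu^\star$. Constants $c,C$ are absolute, while $c_\gamma,C_\gamma$ depend only on $\gamma$. They may change between occurrences.

## 2. Localization when $\Lambda$ is small

### 2.1 Conditions on the design

**Condition 1 (Restricted strong convexity)** For $s=0,1$, we have $(2N)^{-1}\|\mathfrak X_{S_s}M\|_2^2\ge\kappa\|M\|_F^2$ whenever $\|M\|_*\le3\sqrt r\|M\|_F$.

**Condition 2 (Identifiability)** For all $k\in\mathbb K$ with $|k-k^\star|>\eta N$, and all $\Theta_0,\Theta_1$ of rank at most $r$,
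$$\tfrac12\|\mu(\Theta_0,\Theta_1,k)-\mu^\star\|_2^2\ge\phi|k-k^\star|.$$

**Condition 3 (Smoothness)** For the same $k$ and $I=I(k,k^\star)$, we have $\|\mathfrak X_I^\star\mathfrak X_I\Delta^\star\|_{\rm op}\le L|I|$.

**Condition 4 (Noise level)** With probability at least $1-\alpha_N$, we have $\|\mathfrak X_I^\star\epsilon\|_{\rm op}\le N\lambda$ for all $I=\{1,\dots,k\}$ and $I=\{k+1,\dots,N\}$ with $k\in\mathbb K$.

**Remark 1 (Relation to SWZ)** Take $t_i=i/N$ and $\mathbb T=[1/4,3/4]$ in their Corollary 9. Our $\kappa,\phi,L$ correspond to their $\kappa(\mathfrak X)$, $c\phi(\Delta^\star)$ and $C\|\Delta^\star\|_*$.

Their restricted set has an additive term $2\|\Delta^\star\|_F$, so with $\delta=0$ it contains a neighborhood of zero. By homogeneity, their Assumptions 1 and 3 then hold for all matrices. Applying their Assumption 1 to $(M;-M)$ at $\tau=1/4$ and to $(0;M)$ at $\tau=3/4$ gives Condition 1. Applying their Assumption 3 to $(M;0)$ gives Condition 3. Their Assumption 2 gives Condition 2 at $\Theta_s=\Theta_s^\star$, their requirement on the penalty gives Condition 4, and their Assumption 5 gives $\Lambda<1/1728$.

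In particular, their Assumption 1 with $\delta=0$ forces $N\ge2m^2$. Condition 1 is the usual cone version, which is weaker and allows compressed sensing.

### 2.2 The error of joint minimization

The estimator of SWZ minimizes
$$(2N)^{-1}\|y-\mu(\Theta_0,\Theta_1,\lfloor N\tau\rfloor)\|_2^2+\lambda\|(\Theta_0;\Theta_1-\Theta_0)\|_*$$
over both matrices and $\tau\in[1/4,3/4]$.

**Theorem 2 (The bound (2) is attained)** *Suppose that $C\le r\le m$, that $4m^2$ divides $N$, and that $C\sqrt{m/N}\le\lambda\le c/r$. There is an instance of (1) satisfying Assumptions 1–5 of SWZ with $\delta=0$, $\eta=2/N$, $\|\Delta^\star\|_F=1$ and absolute constants $\kappa,\phi,L$, for which the following holds with probability at least $0.9$. The value $\lambda$ meets their requirement on the penalty, and their estimator satisfies $|\widehat\tau-\tau^\star|\ge r\lambda^2/2$.*

The instance has one high-leverage measurement that is orthogonal to the jump. The penalty shrinks the left coefficient in the direction of this measurement. The criterion therefore gains by assigning the measurement to the right segment.

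### 2.3 A dimension-free scheme

The following procedure treats the estimation error of the matrices as a nuisance in a convex set. It requires $O(N^2)$ convex programs.

**Algorithm 1.** The inputs are $r,\kappa,\lambda,\phi,\eta$ and a level $\alpha\in(0,1)$.

1. For $s=0,1$, let $\widetilde\Theta_s$ minimize $\|\Theta\|_*$ subject to $\|\mathfrak X^\star_{S_s}(y_{S_s}-\mathfrak X_{S_s}\Theta)\|_{\rm op}\le N\lambda$. Let $\mathcal C_s$ be the nuclear norm ball of radius $8r\lambda/\kappa$ around $\widetilde\Theta_s$.

2. Let $d(I)$ be the Euclidean distance between $\mathfrak X_I\mathcal C_0$ and $\mathfrak X_I\mathcal C_1$. Let $V$ be the set of $k\in\mathbb K$ such that $d(I(k,l))^2\ge\phi|k-l|/2$ for all $l\in\mathbb K$ with $|k-l|>\eta N$.

3. Set $h=\lfloor\eta N\rfloor+\lceil16\phi^{-1}\log(4/\alpha)\rceil$. The grid consists of the multiples of $h$ in $[0,N+h]$. For grid points $a<b$, define a decision $\psi(a,b)$.
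   - If $V$ has no element $\ge b$, the decision is *left*.
   - Otherwise, if $V$ has no element $\le a$, it is *right*.
   - Otherwise, let $I=I(a',b')$, where $a'=\max\{k\in V:k\le a\}$ and $b'=\min\{k\in V:k\ge b\}$. Take closest points $u_s\in\mathfrak X_I\mathcal C_s$. The decision is *left* if $y_I$ is closer to $u_1$ than to $u_0$, and *right* if not.

4. Accept a grid cell $[a,a+h]$ if $\psi(a+h,b)$ is *left* for all $b>a+h$ and $\psi(b,a)$ is *right* for all $b<a$. Return $\widehat\tau=a/N$ for an accepted cell, or $1/2$ if there is none.

**Theorem 3 (Dimension-free localization)** *Assume Conditions 1, 3 and 4, and Condition 2 only at $\Theta_s=\Theta_s^\star$. If $\Lambda\le1/32$, then with probability at least $1-\alpha_N-\alpha$, Algorithm 1 satisfies*
$$|\widehat\tau-\tau^\star|\le2\eta+\frac2N\Big\lceil\frac{16\log(4/\alpha)}{\phi}\Big\rceil .$$

By Remark 1, this applies to every instance of (1) covered by Corollary 9 of SWZ.

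## 3. Localization when $\Lambda$ is large

### 3.1 Main results

We call
$$\kappa=2^{-8},\qquad\lambda=8000\sqrt{m/N},\qquad\alpha_N=0.1,\qquad\eta=0 \tag{4}$$
the *standard scaling*. These constants have not been optimized. Since $\eta=0$, identifiability holds down to a single observation.

**Theorem 4 (Lower bound)** *Fix $\gamma\in(0,1)$. Suppose that $m\ge C_\gamma$, $2\le r\le m^{1-\gamma}$, $\phi\le1$ and $N\phi\ge C_\gamma rm$. There is a fixed design with the following property. For every estimator $\widehat\tau$, some parameter $(\Theta_0^\star,\Theta_1^\star,k^\star)$ satisfies Conditions 1–4 with (4), $\Lambda\le C_\gamma$ and $\|\Delta^\star\|_F^2\asymp\phi$, and has*
$$\mathbb P\Big(|\widehat\tau-\tau^\star|\ge c_\gamma\frac{rm}{N\phi}\Big)\ge0.4 .$$

**Theorem 5 (Upper bound from identifiability alone)** *Assume Condition 2. Let $(\widehat\Theta_0,\widehat\Theta_1,\widehat k)$ minimize $\|y-\mu(\Theta_0,\Theta_1,k)\|_2^2$, up to an additive error of 1, over $k\in\mathbb K$ and matrices of rank at most $r$. With probability at least $1-\alpha$,*
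$$|\widehat k/N-\tau^\star|\le\max\Big\{\eta,\ C\,\frac{rm+\log(N/\alpha)}{N\phi}\Big\}.$$

Let $\mathcal R(\bar\Lambda)$ be the minimax error at the standard scaling. That is, it is the infimum of $x$ such that every design admits an estimator with $\mathbb P(|\widehat\tau-\tau^\star|>x)\le1/4$ at all parameters satisfying Conditions 1–4 with (4) and $\Lambda\le\bar\Lambda$.

**Corollary 6 (Phase transition)** *Under the hypotheses of Theorem 4, suppose also that $\phi\le2^{-9}$ and $\log N\le rm$. Up to factors depending only on $\gamma$,*
$$\mathcal R(\bar\Lambda)\asymp\begin{cases}\dfrac1{N\phi},& C_\gamma\sqrt{rm/(N\phi)}\le\bar\Lambda\le1/32,\\[2mm] \dfrac{rm}{N\phi},& C_\gamma\le\bar\Lambda\le\infty.\end{cases}$$

### 3.2 A design that hides a trace

In the design of Theorem 4, a run of about $rm/\phi$ central observations measures the trace of a diagonal block. This trace has opposite signs before and after the change. To assign the run to a segment, one must learn the sign from the end segments.

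The unknown part of the coefficient must then have squared norm of order $rm/N$. A perturbation of that size is detectable when $r$ is large, since the detection boundary is at most of order $m/N$ (compare Carpentier and Nickl, 2015). We therefore let the perturbation be detectable and conceal only the sign of its trace.

Put $q_0=\lceil2/\gamma\rceil$. Let $q=q_0$ if $r>q_0$, and $q=1$ otherwise. In both cases
$$(r/m)^q\,rm\le q_0^2. \tag{5}$$
Set $r_0=\lfloor r/(q+1)\rfloor\ge1$, $m_0=\lfloor m/(q+1)\rfloor$ and $D=1600rm$. Choose disjoint diagonal blocks of size $m_0$, numbered $0,\dots,q$, with coordinate projectors $J_0,\dots,J_q$.

**Proposition 7 (Hidden trace)** *Let $m\ge C_\gamma$ and $2\le r\le m^{1-\gamma}$. There are a number $t\in[c_\gamma\sqrt r,C_\gamma\sqrt r]$ and two laws $\mathbb P_\pm$ for matrices $H,Z_1,\dots,Z_D$ and responses $\bar y_1,\dots,\bar y_D$ with the following properties.*

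*(a) $\bar y_i=\langle Z_i,H\rangle+\bar\epsilon_i$, where the $\bar\epsilon_i$ are i.i.d. $N(0,1)$ and independent of $(H,Z_1,\dots,Z_D)$.*

*(b) $H$ is supported on blocks $1,\dots,q$, has rank at most $qr_0$, and satisfies $\|H\|_F\le3$. Under $\mathbb P_\pm$ we have $\langle J_q,H\rangle=\pm t$.*

*(c) $\mathbb E\|\sum_i\bar\epsilon_iZ_i\|_{\rm op}\le3\sqrt{Dm}$. With probability at least $1-e^{-rm/2}$, we have $\sum_i\langle Z_i,M\rangle^2\ge D\|M\|_F^2/16$ for all $M$ with $\|M\|_*\le3\sqrt r\|M\|_F$.*

*(d) The two laws of $(Z_i,\bar y_i)_{i\le D}$ are within $0.02$ in total variation.*

**Remark 8 (Linear functionals)** Under Conditions 1 and 4 with (4), the pilot in Algorithm 1 estimates $\langle A,\Theta_s^\star\rangle$ within $Cr\sqrt{m/N}$ whenever $\|A\|_{\rm op}\le1$. Repeating the measurements of Proposition 7 shows that this order is unavoidable for $A=J_q$ on some known design. Thus, for $r\le m^{1-\gamma}$, no debiasing method improves the plug-in rate under these two conditions alone.

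## 4. Conclusion

The factor $rm$ in the bound of SWZ is necessary for their estimator, but it can be removed under their assumptions. It becomes necessary for all estimators when the constraint on $\Lambda$ is relaxed by a constant factor and curvature is required on the usual cone. The hard designs are heterogeneous in time, so this does not conflict with dimension-free rates for identically distributed covariates.

We have not determined the behavior between the two constant values of $\Lambda$, or treated $r\asymp m$. Under unrestricted strong convexity, our lower bound covers only bounded rank (Remark 9).

## Appendix A. Key results

### A.1 Proof of Theorem 2

**The instance.** Let $B=e_1e_1^\top$, and let $P$ be a diagonal projector of rank $r_1=r-1$ with $Pe_1=0$. Put $\Theta_0^\star=P$, $\Theta_1^\star=P+B$ and $k^\star=N/2$. Then $\Gamma^\star=(P;B)$ has $r$ nonzero singular values, all equal to 1.

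In each end segment, use every matrix $m\,e_ie_j^\top$ exactly $N/(4m^2)$ times, so that $\|\mathfrak X_{S_s}M\|_2^2=N\|M\|_F^2/4$. Let $h=\lfloor Nr_1\lambda^2\rfloor$, which lies in $[Nr\lambda^2/2,\,N/8]$, and let $i_0=k^\star-h$. Set $X_{i_0}=\sqrt{N/r_1}\,P$, and $X_i=B$ at the other central indices.

For a candidate $(\Theta_0,\Theta_1,k)$ with mean $\mu$, write
$$E_s=\Theta_s-\Theta_s^\star,\quad M=(E_0;E_1-E_0),\quad x=\langle P,E_0\rangle/\sqrt{r_1},\quad I'=I(k,k^\star)\setminus\{i_0\}.$$
On $I'$, each coordinate of $\mu-\mu^\star$ equals $u\pm1$, where $u=\langle B,E_s\rangle$ for one fixed $s$. The end segments contribute $(\|E_0\|_F^2+\|E_1\|_F^2)/8$ to $(2N)^{-1}\|\mu-\mu^\star\|_2^2$. Half of this contribution is at least $\|M\|_F^2/48$, and the other half is at least $|I'|u^2/(8N)$. Since $u^2/8+(u\pm1)^2/2\ge1/10$,
$$\frac1{2N}\|\mu-\mu^\star\|_2^2\ge\frac{\|M\|_F^2}{48}+\frac{|I'|}{10N}+\frac{x^2}2\mathbf 1\{k\ge i_0\}. \tag{6}$$

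**The assumptions.** The end segments give Assumption 1 of SWZ with curvature $1/24$. If $|\tau-\tau^\star|>2/N$ and $k=\lfloor N\tau\rfloor$, then $|I'|/N$ lies between $|\tau-\tau^\star|/4$ and $2|\tau-\tau^\star|$. Hence (6) gives their Assumption 2. The quantity $\mathcal T_N$ in their Assumption 3 has absolute value $|I'||u|/N\le4|\tau-\tau^\star|\,\|M\|_*$. Assumption 4 is immediate. As $\|\Delta^\star\|_*=\|\Delta^\star\|_F=1$, Assumption 5 holds when $r$ is large and $r\lambda$ is small.

**The noise.** Let $W_k=(\sum_i\epsilon_iX_i;\sum_{i>k}\epsilon_iX_i)$. Then
$$\langle\epsilon,\mu-\mu^\star\rangle=\langle W_k,M\rangle\pm\sum_{i\in I'}\epsilon_i .$$
Fact (F2) and Doob's inequality give $\mathbb E\max_k\|W_k\|_{\rm op}\le C\sqrt{mN}$. A standard Gaussian walk ever crosses the line $n\mapsto25+n/10$ with probability at most $e^{-5}$. Thus, with probability at least $0.9$, for all $k\in\mathbb K$,
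$$\|W_k\|_{\rm op}\le N\lambda_0,\qquad\Big|\sum_{i\in I'}\epsilon_i\Big|\le25+\frac{|I'|}{10},$$
where $\lambda_0=C_1\sqrt{m/N}$ and $C_1$ is absolute. We work on this event. Taking $C$ large in the theorem makes $\lambda_0/\lambda$ as small as we wish. In particular $\lambda\ge2\lambda_0$, as SWZ require.

**The comparison.** Let $F(M,k)$ be the criterion minus its value at the truth. By (F1),
$$\lambda(\|\Gamma^\star+M\|_*-\|\Gamma^\star\|_*)-\lambda_0\|M\|_*\ge\lambda\sqrt{r_1}\,x-(\lambda+\lambda_0\sqrt{2r})\|M\|_F .$$
Combine this with (6), and minimize over $x$ and $\|M\|_F$. For every $k\ge i_0$,
$$F(M,k)\ge-\tfrac12r_1\lambda^2-12(\lambda+\lambda_0\sqrt{2r})^2-25/N\ge-r_1\lambda^2 .$$

Now take $k=i_0-1$, $E_0=-4\lambda P$ and $E_1=0$. Then $(2N)^{-1}\|\mu-\mu^\star\|_2^2=2r_1\lambda^2+h/(2N)$ and $\|M\|_*\le6r_1\lambda$. The penalty changes by
$$r_1\lambda\Big(\sqrt{(1-4\lambda)^2+16\lambda^2}-1\Big)\le-4r_1\lambda^2+16r_1\lambda^3 .$$
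Using $h/N\le r_1\lambda^2$, we obtain
$$F(M,i_0-1)\le r_1\lambda^2\big(-1.4+16\lambda+6\lambda_0/\lambda\big)+25/N<-r_1\lambda^2 .$$
Every minimizer therefore has $\widehat\tau<i_0/N$, and its error exceeds $h/N$. ∎

### A.2 Proof of Theorem 3

With probability at least $1-\alpha_N$, both $\Theta_s^\star$ are feasible in Step 1. This event depends only on the end segments. We condition on their data and assume that the event occurs.

For $E=\widetilde\Theta_s-\Theta_s^\star$, (F1) gives $\|E\|_*\le\sqrt{8r}\|E\|_F$. Condition 1 and feasibility give
$$2N\kappa\|E\|_F^2\le\|\mathfrak X_{S_s}E\|_2^2\le2N\lambda\|E\|_* .$$
Hence $\|E\|_*\le8r\lambda/\kappa$, that is, $\Theta_s^\star\in\mathcal C_s$.

Let $I=I(k^\star,l)$ with $|I|>\eta N$. Any $\Theta_s\in\mathcal C_s$ satisfy $\Theta_1-\Theta_0=\Delta^\star+F$ with $\|F\|_*\le32r\lambda/\kappa$. Conditions 2 and 3 yield
$$|\langle\mathfrak X_I\Delta^\star,\mathfrak X_IF\rangle|\le32\Lambda\phi|I|\le\phi|I|\le\tfrac12\|\mathfrak X_I\Delta^\star\|_2^2 .$$
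By Cauchy–Schwarz, $\|\mathfrak X_I(\Delta^\star+F)\|_2\ge\frac12\|\mathfrak X_I\Delta^\star\|_2$. So $d(I)^2\ge\phi|I|/2$, and $k^\star\in V$.

Suppose $k^\star\le a<b$. If Step 3 does not reach its third case, the decision is *left*. Otherwise $k^\star\le a'$, so $\mathbb Ey_I\in\mathfrak X_I\mathcal C_1$. Convexity gives $\langle\mathbb Ey_I-u_1,u_1-u_0\rangle\ge0$. The decision is therefore *right* with probability at most
$$e^{-d(I)^2/8}\le e^{-\phi(b-a)/16},$$
where we used $a'\in V$ and $b-a\ge h>\eta N$. The case $k^\star\ge b$ is symmetric.

A fixed cell containing $k^\star$ is thus rejected with probability at most $2\sum_{j\ge1}(\alpha/4)^j\le\alpha$. Two accepted cells $[a_1,a_1+h]$ and $[a_2,a_2+h]$ with $a_2>a_1+h$ would require opposite values of $\psi(a_1+h,a_2)$. Accepted cells are consequently equal or adjacent, and the error is at most $2h/N$. ∎

### A.3 Proof of Theorem 4

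**The design.** Let $n=\lfloor N/(4D)\rfloor$, so that $N/8\le nD\le N/4$. Draw two independent samples from Proposition 7, with coefficients $H_0,H_1$ and signs specified below. In $S_s$, repeat each measurement matrix of sample $s$ exactly $n$ times, and set the remaining matrices to zero.

Let $B$ be $r_0^{-1/2}$ times a fixed projector of rank $r_0$ in block 0. Define
$$b^2=\frac{2\phi}\kappa,\qquad\Theta_0^\star=\frac{H_0}{\sqrt n},\qquad\Theta_1^\star=\frac{H_1}{\sqrt n}+bB,\qquad w=\frac{b\sqrt n}{2t},\qquad h=\Big\lfloor\frac N{4rw^2}\Big\rfloor .$$
Both coefficients have rank at most $r$, and $b^2\le\|\Delta^\star\|_F^2\le b^2+36/n\le C\phi$. Up to factors depending on $\gamma$,
$$w^2\asymp\frac{N\phi}{r^2m},\qquad h\asymp\frac{rm}\phi. \tag{7}$$
Our hypotheses ensure $1\le h\le N/4$. Put $X_i=wJ_q$ for $N/2<i\le N/2+h$, and $X_i=B$ at the other central indices.

**Two hypotheses.** Under the first, $k^\star=N/2+h$ and the two samples have signs $(+,-)$. Under the second, $k^\star=N/2$ and the signs are $(-,+)$. In both cases the central responses have mean $0$ before the run, $b/2$ on it, and $b$ after it. They are independent of the end segments.

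In an end segment, the sum of $n$ repeated responses divided by $\sqrt n$ is distributed as $\bar y_i$, up to the known shift $\sqrt n\,b\langle Z_i,B\rangle$ in $S_1$. The contrasts among repeats are independent noise. By Proposition 7(d), the joint laws of the design and the responses under the two hypotheses are within $0.04$ in total variation.

**Conditions 1 and 4.** By Proposition 7(c), Condition 1 holds with probability at least $1-2e^{-rm/2}$, because $nD/(32N)\ge2^{-8}$.

Let $\Xi$ be the largest operator norm in Condition 4. Proposition 7(c) and Doob's inequality give
$$\mathbb E\,\Xi\le6\sqrt{nDm}+4\big(\sqrt{N/2}+w\sqrt h\big)\le8\sqrt{mN}.$$
By Markov's inequality, $\mathbb E[\Xi\mid\text{design}]\le800\sqrt{mN}$ with probability at least $0.99$. A second application gives Condition 4 with (4) for each such design. Call a design *good* if both conditions hold. This has probability at least $0.98$.

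**Condition 2.** Fix a good design. For every central $i$ we have $|\langle X_i,\Delta^\star\rangle|=b$. Take a candidate with mean $\mu$, and let $I=I(k,k^\star)$. On $I$, the candidate uses $\Theta_s$ where the truth is $\Theta_{1-s}^\star$. The matrix $E=\Theta_s-\Theta_s^\star$ has rank at most $2r$, so
$$\|\mathfrak X_IE\|_2^2\le(N/2+2rhw^2)\|E\|_F^2\le N\|E\|_F^2\le\frac{\|\mathfrak X_{S_s}E\|_2^2}{2\kappa}.$$
The vector $\mu-\mu^\star$ equals $\mathfrak X_I(E\pm\Delta^\star)$ on $I$ and $\mathfrak X_{S_s}E$ on $S_s$. Therefore
$$b^2|I|\le2\|\mathfrak X_I(E\pm\Delta^\star)\|_2^2+2\|\mathfrak X_IE\|_2^2\le\kappa^{-1}\|\mu-\mu^\star\|_2^2 .$$
This is Condition 2 with $\eta=0$.

**Condition 3.** The triangle inequality allows $L=b\max(w,r_0^{-1/2})$. By (7) and $N\phi\ge rm$, we have $L\le C_\gamma\phi\sqrt{N/m}/r$. Hence $\Lambda\le C_\gamma$.

**Conclusion.** Give each hypothesis probability $1/2$. The Bayes testing error is at least $0.48$, and it is the average of the conditional Bayes error given the design. Some good design therefore has conditional Bayes error above $0.4$. Given that design, the data follow (1) with a random parameter that satisfies all the stated conditions. An estimate within less than $h/(2N)$ of $\tau^\star$ identifies the hypothesis. The theorem follows from (7). ∎

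**Remark 9 (Bounded rank)** If $r\ge2$ is bounded and $4m^2$ divides $N$, the lower bound also holds with Condition 1 imposed on all matrices. Take $q=1$ and the end segments of Section A.1. Replace $H_s/\sqrt n$ by $\pm\rho\sqrt{m/N}\,uu^\top$, where $u$ is uniform on the unit sphere of block 1 and $\rho$ is a small constant. For either sign, the $\chi^2$ divergence from pure noise is
$$\mathbb Ee^{\rho^2m\langle u,u'\rangle^2/4}-1\le\big(1-\rho^2m/(2m_0)\big)^{-1/2}-1,$$
where $u'$ is an independent copy of $u$. This is small. The rest of the proof applies with $\rho\sqrt{m/N}$ in place of $t/\sqrt n$.

### A.4 Proof of Theorem 5

Fix $k$, and factor each $\Theta_s$ into two $m\times r$ matrices. Then $\mu-\mu^\star$ is a polynomial map of degree at most 2 in $d=4rm$ variables. Let $\mathcal S_k$ be the set of its nonzero values, normalized to unit length.

Take $K$ points of $\mathcal S_k$ at mutual distance at least $u\in(0,2]$. A Gaussian hyperplane through the origin separates a given pair with probability at least $u/\pi$. By a union bound, some $n=d+\lceil2\pi u^{-1}\log K\rceil$ hyperplanes strictly separate all pairs and contain none of the points. Fact (F4) gives $K\le(8en/d)^d$. Writing $x=d^{-1}\log K$, we get $e^x\le8e(2+2\pi x/u)$. Since $x\le e^{x/2}$, it follows that $\log K\le2d\log(C/u)$.

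Dudley's entropy integral, Gaussian concentration and a union bound over $k$ give, with probability at least $1-\alpha$,
$$\Xi:=\max_k\sup_{v\in\mathcal S_k}|\langle\epsilon,v\rangle|\le C\sqrt{rm+\log(N/\alpha)} .$$
The fitted mean satisfies $\|\widehat\mu-\mu^\star\|_2^2\le2\Xi\|\widehat\mu-\mu^\star\|_2+1$. Thus $\|\widehat\mu-\mu^\star\|_2\le2\Xi+1$, and Condition 2 completes the proof. ∎

### A.5 Proof of Corollary 6

Theorems 3–5 give all but the lower bound in the first case. Use a good design from Section A.3 without the run, and take $\Theta_0^\star=0$ and $\Theta_1^\star=bB$. The conditions hold as before, now with $L=b/\sqrt{r_0}$, so $\Lambda\le C_\gamma\sqrt{rm/(N\phi)}$.

Here $b^2=2^9\phi\le1$. The mean vectors for $k^\star=N/2$ and $k^\star=N/2+\lfloor b^{-2}\rfloor$ are at distance at most 1. Every test between them has an error probability of at least $\mathbb P(N(0,1)>1/2)>1/4$. ∎

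## Appendix B. Technical details

We prove Proposition 7. We take $m$ large enough that $r_0\le m_0/2$ and $9qr/m_0\le1/4$. Note that $D\le C_\gamma r_0m_0$.

### B.1 The planted chain

Let $\mathcal W$ be the orthogonal complement of $J_1,\dots,J_q$ in $\mathbb R^{m\times m}$. For $1\le j\le q$, let $P_j$ be a uniformly random projector of rank $r_0$ in block $j$, independently over $j$. Put
$$U_j=\frac{\omega_j}\nu\Big(P_j-\frac{r_0}{m_0}J_j\Big),\qquad\nu^2=r_0\Big(1-\frac{r_0}{m_0}\Big).$$
Here $\omega_j=1$ for $j<q$, and the two choices $\omega_q=\pm1$ will give the two laws. The $U_j$ are orthonormal elements of $\mathcal W$.

Let $\rho\le1/4$ be a constant, depending on $\gamma$, that is chosen below. Given the projectors, we generate $D$ independent observations as follows. Draw a standard Gaussian element $G$ of $\mathcal W$ and an independent $\xi_0\sim N(0,1)$. Set
$$\xi_j=\langle G,U_j\rangle\ \ (j\ge1),\qquad Z=G+\rho\sum_{j=1}^q\xi_{j-1}U_j,\qquad\bar y=\sqrt v\,\xi_0, \tag{8}$$
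where $v=\sum_{j=0}^q\rho^{2j}\in[1,2]$. The response is correlated only with the first block of $Z$. Its regression coefficient, however, reaches the last block.

**Proof of (a), and the rank and trace in (b).** Condition on the projectors, so that $\xi_0,\dots,\xi_q$ are i.i.d. standard normal. Let
$$z_j=\langle Z,U_j\rangle=\xi_j+\rho\xi_{j-1},\qquad\zeta=\sum_{j=0}^q(-\rho)^j\xi_j .$$
The variable $\zeta$ has variance $v$. It is uncorrelated with every $z_j$ and with the rest of $Z$, so it is independent of $Z$. Orthogonal decomposition gives
$$\xi_0=\sum_{j=1}^q\beta_jz_j+\zeta/v$$
for deterministic $\beta_j$. Comparing coefficients of $\xi_q$ shows that $|\beta_q|=\rho^q/v$.

Set $H=\sqrt v\,\nu^{-1}\sum_j\beta_j\omega_jP_j$, which has rank at most $qr_0$. Since $Z\in\mathcal W$, we have $\bar y=\langle Z,H\rangle+\zeta/\sqrt v$. This proves (a). The two choices of $\omega_q$ give $\langle J_q,H\rangle=\pm t$, where $t=\rho^qr_0/(\nu\sqrt v)$ lies in $[c_\gamma\sqrt r,C_\gamma\sqrt r]$.

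**Proof of (c), and the norm in (b).** Let $\Sigma$ be the conditional covariance of $Z$, and let $\Pi$ project onto $\mathcal W$. By (8),
$$(1-\rho)\|\Pi M\|_F\le\|\Sigma^{1/2}M\|_F\le(1+\rho)\|M\|_F .$$
The upper bound and (F2) give $\mathbb E\|Z\|_{\rm op}\le3\sqrt m$ conditionally on the projectors. Given also $\bar\epsilon$, the sum $\sum_i\bar\epsilon_iZ_i$ is distributed as $\|\bar\epsilon\|_2Z$. This proves the first claim in (c).

If $\|M\|_*\le3\sqrt r\|M\|_F$, then
$$\|M-\Pi M\|_F^2\le q\|M\|_*^2/m_0\le\|M\|_F^2/4,$$
so $\|\Sigma^{1/2}M\|_F\ge\|M\|_F/2$. Taking $M=H$ gives $\|H\|_F\le2\sqrt v\le3$.

The normalized vectors $\Sigma^{1/2}M$, for $M$ in this cone, form a set of Gaussian width at most $6\sqrt r\cdot3\sqrt m$. By (F3), with probability at least $1-e^{-rm/2}$, all such $M$ satisfy
$$\Big(\sum_i\langle Z_i,M\rangle^2\Big)^{1/2}\ge\big(\sqrt{D-1}-19\sqrt{rm}\big)\|\Sigma^{1/2}M\|_F\ge\frac{\sqrt D}4\|M\|_F .$$

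### B.2 Overlap of random projectors

**Lemma 10** *Let $R=\langle U_j,U_j'\rangle$, where $U_j'$ is an independent copy of $U_j$. There are absolute constants $c_2,C_2>0$ such that*
$$\mathbb Ee^{uR}\le e^{C_2u^2/m_0^2}\quad\text{for }|u|\le c_2r_0m_0,\qquad\text{and}\qquad\mathbb Ee^{c_2r_0m_0R^2}\le3 .$$

**Proof** We have $\nu^2R=F^2-\mathbb EF^2$, where $F^2=\operatorname{tr}(P_jP_j')$ and $\mathbb EF^2=r_0^2/m_0$. The variable $F$ is distributed as the Frobenius norm of an $r_0\times r_0$ corner of a Haar matrix in $SO(m_0)$. By (F5), $Y=F-\mathbb EF$ is sub-Gaussian with variance proxy $C/m_0$. Write
$$\nu^2R=2(\mathbb EF)Y+(Y^2-\mathbb EY^2).$$
The first term is sub-Gaussian with proxy $Cr_0^2/m_0^2$. The second is centered and has sub-exponential norm at most $C/m_0$. Cauchy–Schwarz and $\nu^2\ge r_0/2$ give the first bound.

For $0\le x\le1$, apply Chernoff's inequality with $u=\pm cr_0m_0x$ and small $c$. Since $r_0\le m_0$, this gives $\mathbb P(|R|>x)\le2e^{-cr_0m_0x^2/2}$. As $|R|\le1$, integration gives the second bound, after decreasing $c_2$. ∎

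### B.3 Contraction along the chain

From now on, $\xi_j\in\mathbb R^D$ collects the $D$ copies of the variable in (8). Let $\mathcal W_j$ be the space of traceless matrices supported on block $j$. Let $\mathbf Z_j$ be the array whose $i$th row is the component of $Z_i$ in $\mathcal W_j$. Viewing $U_j$ as a unit vector, we have
$$\mathbf Z_j=\mathbf G_j+\rho\,\xi_{j-1}U_j^\top,\qquad\xi_j=\mathbf Z_jU_j-\rho\,\xi_{j-1}. \tag{9}$$
The array $\mathbf G_j$ is standard Gaussian, and $(\mathbf G_j,U_j)$ is independent of all earlier layers. The remaining components of the $Z_i$ are independent noise and can be ignored.

Let $\mathcal F_j=\sigma(\xi_0,\mathbf Z_1,\dots,\mathbf Z_j)$, and let $Q$ be the standard Gaussian law of one array. Given $\xi_{j-1}=\xi$ and $U_j=U$, the density of $\mathbf Z_j$ relative to $Q$ is
$$\mathcal L_{\xi,U}(\mathbf Z)=\exp\big(\rho\,\xi^\top\mathbf ZU-\rho^2\|\xi\|_2^2/2\big).$$
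Let $\ell_j$ be its density given only $\mathcal F_{j-1}$. Set $\delta_0=10^{-5}/q$, and define
$$\mathcal G_j=\{\|\xi_i\|_2^2\le2D\text{ for }0\le i\le j\}\cap\{\ell_i(\mathbf Z_i)\ge\delta_0\text{ for }1\le i\le j\}.$$
Since $\ell_i$ is a density, $\mathbb P(\ell_i(\mathbf Z_i)<\delta_0)\le\delta_0$. Each $\xi_i$ is standard Gaussian. For large $m$, therefore,
$$\mathbb P(\mathcal G_{q-1}^c)\le q(\delta_0+e^{-D/8})\le2\cdot10^{-5}. \tag{10}$$

Introduce the sub-probability measures $\pi_j=\mathbb P(\xi_j\in\cdot\,,\ \mathcal G_j\mid\mathcal F_j)$, and write
$$[f(T)]_j=\mathbb E\iint f(\xi^\top\xi')\,\pi_j(d\xi)\,\pi_j(d\xi').$$
Thus $T$ is the overlap of two posterior draws of $\xi_j$, and $|T|\le2D$ on the support.

**Lemma 11** *There is $a\in(0,1/4]$, depending only on $\gamma$, with the following property. Put $\theta=2C_2\rho^4D/(am_0^2)$. If $4\rho^2D\le c_2r_0m_0$ and $\theta\le1$, then for $1\le j\le q-1$,*
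$$\big[e^{aT^2/D}\big]_j\le\frac9{\delta_0}\,\big[e^{aT^2/D}\big]_{j-1}^{\,\theta}.$$

**Proof** By Bayes' formula and (9), for $g\ge0$,
$$\int g\,d\pi_j=\frac{\mathbf 1\{\ell_j\ge\delta_0\}}{\ell_j}\int\mathbb E_U\Big[\mathcal L_{\xi,U}(\mathbf Z_j)\,g(\xi_+)\mathbf 1\{\|\xi_+\|_2^2\le2D\}\Big]\pi_{j-1}(d\xi),$$
where $\xi_+=\mathbf Z_jU-\rho\xi$. Apply this formula to both draws, and integrate $\mathbf Z_j$ against its conditional law $\ell_j\,dQ$. The remaining factor $\mathbf 1\{\ell_j\ge\delta_0\}/\ell_j$ is at most $1/\delta_0$. With $T_+=\xi_+^\top\xi_+'$, we obtain
$$\big[e^{aT^2/D}\big]_j\le\frac1{\delta_0}\,\mathbb E\iint\mathbb E_{U,U'}\mathbb E_Q\Big[\mathcal L_{\xi,U}\mathcal L_{\xi',U'}\,e^{aT_+^2/D}\mathbf 1\{|T_+|\le2D\}\Big]\pi_{j-1}(d\xi)\,\pi_{j-1}(d\xi'). \tag{11}$$

Fix $\xi,\xi',U,U'$, and put $T=\xi^\top\xi'$ and $R=\langle U,U'\rangle$. Completing the square shows that $\mathcal L_{\xi,U}\mathcal L_{\xi',U'}\,dQ$ is $e^{\rho^2TR}$ times the law of
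$$\mathbf G+\rho\,\xi U^\top+\rho\,\xi'U'^\top,\qquad\mathbf G\sim Q .$$
Under this law, $\xi_+=g+\rho R\xi'$ and $\xi_+'=g'+\rho R\xi$. Here $g=\mathbf GU$ and $g'=\mathbf GU'$ are standard Gaussian vectors with coordinatewise correlation $R$. Hence
$$T_+=(DR+\rho^2R^2T)+Y,\qquad Y=(g^\top g'-DR)+\rho R\,(g^\top\xi+g'^\top\xi').$$

The deterministic term is at most $2D|R|$ in absolute value. The first part of $Y$ is a sum of $D$ independent centered variables with bounded sub-exponential norm. The second part is Gaussian with variance at most $D$. Bernstein's inequality gives
$$\mathbb P(|Y|>x)\le4e^{-c_3x^2/D}\qquad(0\le x\le4D),$$
with $c_3$ absolute.

On $\{|T_+|\le2D\}$ we have $|Y|\le4D$ and $T_+^2\le8D^2R^2+2Y^2$. If $a\le c_3/4$, integrating the tail gives $\mathbb E[e^{2aY^2/D}\mathbf 1\{|Y|\le4D\}]\le5$. The expectation under $Q$ in (11) is therefore at most $5e^{\rho^2TR+8aDR^2}$.

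Choose $a$ so that also $16aD\le c_2r_0m_0$. Cauchy–Schwarz and Lemma 10 give
$$5\,\mathbb E_{U,U'}e^{\rho^2TR+8aDR^2}\le5\sqrt3\,e^{2C_2\rho^4T^2/m_0^2}\le9\,e^{\theta aT^2/D}.$$
Finally, Hölder's inequality for a sub-probability measure gives $[F^\theta]_{j-1}\le[F]_{j-1}^\theta$. ∎

### B.4 Proof of Proposition 7(d)

We have $\theta\le C_\gamma\rho^4r/m$. Take $\rho$ small enough that Lemma 11 applies and $C_\gamma\rho^4\le1/2$. Let $K_j$ be the positive part of $\log[e^{aT^2/D}]_j$. Then $K_0\le4aD\le D$ and $K_j\le\log(9/\delta_0)+\theta K_{j-1}$. By (5),
$$\theta K_{q-1}\le2\theta\log(9/\delta_0)+\theta^qD\le C_\gamma\rho^4 .$$
We fix $\rho$ so small that $e^{\theta K_{q-1}}\le1+6\cdot10^{-5}$.

For either value of $\omega_q$, define $\widetilde\ell=\int\mathbb E_{U_q}\mathcal L_{\xi,U_q}\,\pi_{q-1}(d\xi)$. Then $\widetilde\ell\le\ell_q$ and $\mathbb E\,\mathbb E_Q\widetilde\ell=\mathbb P(\mathcal G_{q-1})$. By Lemma 10 and Hölder's inequality,
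$$\mathbb E\,\mathbb E_Q\widetilde\ell^{\,2}=\big[\mathbb E_{U,U'}e^{\rho^2TR}\big]_{q-1}\le\big[e^{\theta aT^2/D}\big]_{q-1}\le e^{\theta K_{q-1}} .$$
Together with (10), this yields
$$\mathbb E\,\mathbb E_Q(1-\ell_q)_+\le\Big(\mathbb E\,\mathbb E_Q(1-\widetilde\ell)^2\Big)^{1/2}\le\big(4\cdot10^{-5}+6\cdot10^{-5}\big)^{1/2}=0.01 .$$

The left side is the total variation distance between the law of the data and the law in which $\mathbf Z_q$ is replaced by independent Gaussian noise. The latter does not depend on $\omega_q$. The triangle inequality proves (d). ∎

## Appendix C. Several useful facts

**(F1)** Let $\Theta$ have rank at most $r$ and compact singular value decomposition $USV^\top$. For any $M$, put $M''=(I-UU^\top)M(I-VV^\top)$ and $M'=M-M''$. Then $\|M'\|_*\le\sqrt{2r}\|M\|_F$, and the subgradient inequality for the nuclear norm gives
$$\|\Theta+M\|_*\ge\|\Theta\|_*+\langle UV^\top,M\rangle+\|M''\|_* .$$
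In particular, $\|\Theta+M\|_*\le\|\Theta\|_*$ implies $\|M\|_*\le\sqrt{8r}\|M\|_F$.

**(F2)** A standard Gaussian $m\times m$ matrix has expected operator norm at most $2\sqrt m$ (Vershynin, 2018). By Jensen's inequality, the bound $2\sigma\sqrt m$ holds for every centered Gaussian matrix with covariance at most $\sigma^2I$.

**(F3)** (Gordon, 1988) Let $\mathbf G$ be a standard Gaussian matrix with $D$ rows, and let $\mathcal T$ be a set of unit vectors with Gaussian width $w(\mathcal T)$. With probability at least $1-e^{-x^2/2}$,
$$\inf_{u\in\mathcal T}\|\mathbf Gu\|_2\ge\sqrt{D-1}-w(\mathcal T)-x .$$

**(F4)** (Warren, 1968) Any $n\ge d$ real polynomials of degree at most 2 in $d$ variables realize at most $(8en/d)^d$ sign patterns in $\{-1,1\}^n$.

**(F5)** (Meckes, 2019, Chapter 5) If $O$ is Haar distributed on $SO(p)$ with $p\ge3$, and $F$ is 1-Lipschitz in the Frobenius norm, then $\mathbb P(|F(O)-\mathbb EF(O)|>x)\le2e^{-cpx^2}$.
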